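\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\LL}{\mathbb{L}^1}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\vp}{\varpi}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

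\title{Time-Consistent Equilibrium Price Formation with a Major Player\\ in a Linear-Quadratic Market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a securities market in which one major firm, unable to commit to its future orders, trades with price-taking minor firms under the market-clearing condition. The costs are linear-quadratic with constant coefficients and are discounted over an infinite horizon. Client flows and dividends are general adapted processes subject to an integrability condition. For any number of securities and any distribution of the minor firms' risk-aversion matrices, we prove that a subgame-perfect equilibrium exists in a class of stable, stationary affine strategies. It is unique in this class if there is one security, or if the minor firms share one risk-aversion matrix. In the first case, the map from the distribution of risk aversion to the equilibrium price impact kernel is a homeomorphism onto the locally integrable completely monotone functions. In the second case, the kernel is a constant matrix. It is symmetric if and only if the major and minor risk-aversion matrices, normalized by the trading fees, commute.
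\end{abstract}

\section{Introduction}
In the theory of optimal execution, the response of the price to a large trader is an input of the model. If she trades at the speed $\beta$, the price is usually postulated to be
\begin{equation}\label{propagator}
\vp_t=\vp^\circ_t+\Lambda\beta_t+\int_0^tG(t-a)\beta_a\,da ,
\end{equation}
where $\vp^\circ$ does not depend on $\beta$. The kernel $G$ is constant in Almgren \& Chriss~\cite{AC}, a constant plus an exponential in Obizhaeva \& Wang~\cite{OW}, and a power in Bouchaud et al.~\cite{BGPW} and Gatheral~\cite{Ga}. Equilibrium theory asks instead which response is produced by the rational agents on the other side of her trades.

Mean field games offer a way to address this question. Gomes \& Sa\'ude~\cite{GS} and Fujii \& Takahashi~\cite{FT1} derived prices from the market-clearing condition among many small agents. In~\cite{FT}, which is our starting point, Fujii \& Takahashi added a major agent and obtained her price impact through a system of forward-backward equations. Their major agent announces her whole strategy at time zero and is bound by it. The price therefore depends on her announced future orders and is not of the form~\eqref{propagator}. Moreover, she would in general abandon the plan if she could reconsider it (Remark~\ref{rem-commit}).

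This commitment problem goes back to Coase~\cite{Co}. Large investors without commitment who face a competitive fringe were studied by Vayanos~\cite{Va}, Pritsker~\cite{Pr} and DeMarzo \& Uro\v{s}evi\'c~\cite{DU}. The closest work in spirit is that of Sannikov \& Skrzypacz~\cite{SS}, who analyze a continuous-time double auction among traders with different holding costs. In the market of~\cite{FT}, the trading fees prevent the minor agents from sharing risk instantly. The state variable is then the inventory of every type of agent. Even with finitely many types, a Markov equilibrium requires a stable solution of coupled non-symmetric Riccati equations.

Transient impact has also been derived in other ways. It comes from dealers who unload their positions in an outside market in G\^arleanu \& Pedersen~\cite{GP} and Bank, Ekren \& Muhle-Karbe~\cite{BEM}, and from asymmetric information in Vodret et al.~\cite{Vo}. Cordoni \& Lillo~\cite{CL}, Lecl\`ere \& Rosenbaum~\cite{LR} and Bonart~\cite{Bo} start from an exogenous impact law and study how the reaction of other traders changes its effect.

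In the current paper, we solve the problem without commitment for the linear-quadratic, constant-coefficient, discounted infinite-horizon version of the market of~\cite{FT}. We work with strategies that are affine in the past order flow, with stationary and non-explosive kernels (Definition~\ref{def-profile}). For such strategies the clearing price has the form~\eqref{propagator} for every $\beta$. The difficulty is that $G$ determines how the major agent continues after any history, while this continuation determines the minor agents' valuations and hence $G$. Under an integrability condition on the client flows, and within this class of strategies, we prove the following.
\begin{itemize}
\item An equilibrium exists for every number $n$ of securities and every distribution $\pi$ of risk-aversion matrices (Theorem~\ref{th-exist}). No smallness or commutativity is assumed.
\item It is unique if $n=1$ and $\pi$ is arbitrary (Theorem~\ref{th-unique}), and if $n$ is arbitrary and $\pi$ is a point mass (Theorem~\ref{th-homo}). The latter is the counterpart of the homogeneous mean field limit in~\cite{FT}. There $G$ is a constant matrix, which is \emph{asymmetric} unless the normalized risk-aversion matrices commute.
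\item For $n=1$, the map $\pi\mapsto G$ is a homeomorphism onto the locally integrable completely monotone functions (Theorem~\ref{th-range}). One risk-averse type gives the Almgren--Chriss kernel and two give the Obizhaeva--Wang kernel. For $0<\theta<1$, the kernel decays like $t^{\theta-1}$ exactly when the risk tolerance has a Pareto tail of index $\theta$.
\end{itemize}
We do not settle uniqueness for $n\ge2$ with heterogeneous minor agents. We also make no claim on non-affine equilibria, which can be numerous in games of this kind~\cite{AD}.

The main step reduces the game to one quadratic boundary value problem for a holomorphic matrix function, whose coefficients depend on the interior values of the unknown. Several tools are borrowed. The aggregation of price takers through Stieltjes functions is the classical calculus of electrical networks~\cite{Fo}. The problem with frozen coefficients is a Riemann--Hilbert problem of circular type~\cite{We}, which we treat by indefinite factorization in the spirit of Ball \& Helton~\cite{BH}. The uniqueness proofs use the idea of Thompson's metric~\cite{Th}.

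The paper is organized as follows. Section~2 fixes the notation. Section~3 defines the equilibrium and carries out the reduction. Sections~4 and~5 treat existence and uniqueness. Section~6 determines the price impact for a single security. The Appendix states the cited results and solves the problem with frozen coefficients.

\section{Notations}
We fix a discount rate $r>0$. The space $(\Omega,\mathcal F,\mathbb P,\mathbb F)$ is the augmented product of two filtered probability spaces. The first carries the common information $\mathbb F^0$, and the second the idiosyncratic information of a representative minor agent. Matrices carry the operator norm, $P^*$ is the conjugate transpose, and scalars are identified with multiples of the identity $I$.

\smallskip\noindent
$\bullet$ $\cS^n$ and $\cS^n_+$ are the real symmetric positive semidefinite and positive definite $n\times n$ matrices.

\noindent
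$\bullet$ $\HH$ is the Hilbert space of $\R^n$-valued progressively measurable processes with the inner product $\la\alpha,\beta\ra=\E\int_0^\infty e^{-rt}\alpha_t^\top\beta_t\,dt$. The subspace of $\mathbb F^0$-progressive processes is $\HH^0$. The orthogonal projection $\E^0:\HH\to\HH^0$ integrates out the idiosyncratic variable.

\noindent
$\bullet$ $\Pi=\{s\in\mathbb C:\re s\ge r/2\}$, and $L=\{r/2+i\omega:\omega\in\R\}$ is its boundary. We write $u=s(r-s)$, so that $u=|s|^2$ on $L$. For $z\ge0$, let $\sigma_z\ge r$ solve $\sigma(\sigma-r)=z$ and put $\rho_z=\sigma_z-r$. Then
\[
z+u=(\sigma_z-s)(s+\rho_z),\qquad \sigma_z^2\ge\max(z,r^2).
\]

\noindent
$\bullet$ $\LL$ is the space of real $n\times n$ matrix functions on $(0,\infty)$ with the norm $\int_0^\infty e^{-rt/2}|k(t)|dt$. The Laplace transform of $k\in\LL$ is $\wh k$.

\noindent
$\bullet$ $\cW$ is the Banach algebra of square matrix functions $P(s)=P(\infty)+\int_\R e^{-st}p(t)dt$ on $L$, with real $P(\infty)$ and real \emph{density} $p$, normed by $|P(\infty)|+\int_\R e^{-rt/2}|p(t)|dt$. We write $P\in\cW_+$ if $p=0$ on $t<0$, and $P\in\cW_-$ if $p=0$ on $t>0$. The map $P\mapsto P^*$ exchanges $\cW_+$ and $\cW_-$, and $\cW_+\cap\cW_-$ consists of the constants. Elements of $\cW_+$ are continuous on $\Pi\cup\{\infty\}$ and holomorphic inside.

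\noindent
$\bullet$ $\cU=\{F\in\cW_+:F(\infty)=I,\ \det F\neq0\text{ on }\Pi\}$. It is a group by (A1) in the Appendix.

\noindent
$\bullet$ Each $P\in\cW_+$ acts boundedly on $\HH$ by $P*\beta=P(\infty)\beta+p*\beta$, where $(p*\beta)_t=\int_0^tp(t-a)\beta_a\,da$. The adjoint is
\[
(P^\dagger\beta)_t=P(\infty)^\top\beta_t+\E\Bigl[\int_0^\infty e^{-ra}p(a)^\top\beta_{t+a}\,da\Bigm|\mathcal F_t\Bigr].
\]
Both commute with $\E^0$. The case $P=1/s$ is $(\cI\beta)_t=\int_0^t\beta_a\,da$.

\noindent
$\bullet$ $\cM$ is the set of positive measures $\mu$ on $[0,\infty)$ for which $\mu(dx)/(1+x)$ is finite, with the topology of weak convergence of these finite measures. The Stieltjes transform is $S\mu(s)=\int\mu(dx)/(s+x)$.

\smallskip
For $P\in\cW_+$, $\sigma\ge r$ and $z\geq 0$, we put
\[
T_\sigma P=\frac{P(s)-P(\sigma)}{\sigma-s},\qquad
N_zP=\frac{P(s)-sP(\sigma_z)/\sigma_z}{z+u}=\frac{T_{\sigma_z}P+P(\sigma_z)/\sigma_z}{s+\rho_z}.
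\]
The density of $T_\sigma P$ is $\int_t^\infty e^{-\sigma(a-t)}p(a)da$ for $t>0$, so $\|T_\sigma P\|\le2\|P\|/\sigma$. The functions $1/(s+\rho_z)\in\cW_+$ and $1/(\sigma_z-s)\in\cW_-$ have norm at most $2/\sigma_z$, and $\|s/(s+\rho_z)\|\le 2$. Hence $T_\sigma P$ and $N_zP$ belong to $\cW_+$ and vanish at infinity, and
\begin{equation}\label{norms}
\|N_zP\|\le\frac{6\|P\|}{\sigma_z^2},\qquad
\Bigl\|\frac1{z+u}\Bigr\|\le\frac4{\sigma_z^2},\qquad
\Bigl\|\frac{s}{\sigma_z(z+u)}\Bigr\|\le\frac4{\sigma_z^2}.
\end{equation}

\section{Equilibrium without commitment}
\subsection{Problem description}
The type of a minor agent is his risk-aversion matrix $\Gamma\in\cS^n$. The types are distributed according to a probability measure $\pi$. An agent of type $\Gamma$ who trades on the exchange at the speed $\alpha\in\HH$ holds the position $X=\xi^\Gamma+\cI\alpha$. Here $\xi^\Gamma$ is his initial position plus the accumulated flow from his clients. He takes the price $\vp\in\HH^0$ as given, and his cost is
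\[
J^\Gamma(\alpha;\vp)=\la\vp,\alpha\ra+\tfrac12\la\alpha,\Lambda\alpha\ra+\tfrac12\la X,\Gamma X\ra-\la c,X\ra .
\]
The four terms are the cash paid, the trading fee, the inventory penalty and the dividend. The major agent trades at the speed $\beta\in\HH^0$, measured per unit mass of minor agents, and holds $X^0=\xi^{\rm maj}+\cI\beta$. She knows that the price $\vp(\beta)$ depends on her orders, and her cost is
\[
J^0(\beta)=\la\vp(\beta),\beta\ra+\tfrac12\la\beta,\Lambda^0\beta\ra+\tfrac12\la X^0,\Gamma^0X^0\ra-\la c,X^0\ra .
\]
With $\mm(\alpha):=\int\E^0[\alpha^\Gamma]\pi(d\Gamma)$, the market clears if $\mm(\alpha)+\beta=0$. A finite population of fully informed price takers corresponds to an empirical measure $\pi$.

\begin{assumption}[Market]
$\Lambda\in\cS^n_+$, $\Lambda^0,\Gamma^0\in\cS^n$ and $c,\xi^{\rm maj}\in\HH^0$. The map $\Gamma\mapsto\xi^\Gamma\in\HH$ is strongly measurable and $\int\|\Gamma^{1/2}\xi^\Gamma\|\pi(d\Gamma)<\infty$.
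\end{assumption}

This assumption is in force throughout. Multiplying positions by $(\Lambda^0+2\Lambda)^{1/2}$, and prices and dividends by its inverse, we normalize
\begin{equation}\label{normal}
\Lambda^0+2\Lambda=I .
\end{equation}

Without commitment, the agents react to what the major agent has done so far. Given her order flow $\beta$, a minor agent forms a reservation price $V^\Gamma(\beta)$ and submits the demand schedule $\vp\mapsto\Lambda^{-1}(V^\Gamma_t(\beta)-\vp)$. The major agent has a rule $R(\beta)$, which prescribes her current speed after any history.

\begin{definition}\label{def-profile}
A \emph{stationary affine profile} is a family of maps
\[
R(\beta)=b-K*\beta,\qquad V^\Gamma(\beta)=v^\Gamma+H^\Gamma*\beta,\qquad\beta\in\HH^0,
\]
where $b\in\HH^0$, $K\in\LL$, $I+\wh K\in\cU$, and $\Gamma\mapsto(v^\Gamma,H^\Gamma)\in\HH\times\LL$ is Bochner $\pi$-integrable.
\end{definition}

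The conditions on the kernels express stability: every admissible order flow has an admissible price, and following the rule produces an admissible order flow. The intercepts are arbitrary adapted processes. For every $\beta\in\HH^0$, the schedules clear the market at
\begin{equation}\label{price}
\vp(\beta)=\mm(v)+\Lambda\beta+G*\beta,\qquad G:=\int H^\Gamma\pi(d\Gamma),
\end{equation}
and the minor agents trade $\alpha^\Gamma(\beta)=\Lambda^{-1}(V^\Gamma(\beta)-\vp(\beta))$. We call $G$ the \emph{impact kernel}.

Put $F=(I+\wh K)^{-1}$. The deviation from the rule, $\varepsilon=\beta-R(\beta)$, ranges over all of $\HH^0$, and $\beta=F*(b+\varepsilon)$. The strategy that equals $\beta$ before time $\tau$ and obeys the rule afterwards is
\[
\beta^\tau:=F*\bigl(b+\mathbf 1_{[0,\tau)}\varepsilon\bigr).
\]

\begin{definition}\label{def-eq}
A stationary affine profile is an \emph{equilibrium} if, for every $\beta\in\HH^0$ and every $\tau\ge0$,
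\begin{itemize}
\item[\rm(i)] for every $\Gamma$, the strategy $\alpha^\Gamma(\beta^\tau)$ minimizes $J^\Gamma(\,\cdot\,;\vp(\beta^\tau))$ among all elements of $\HH$ that agree with $\alpha^\Gamma(\beta)$ on $[0,\tau)$;
\item[\rm(ii)] $\beta^\tau$ minimizes $J^0$ among all elements of $\HH^0$ that agree with $\beta$ on $[0,\tau)$.
\end{itemize}
\end{definition}

Thus every agent is optimal after every history, against arbitrary adapted deviations.

\begin{remark}[on commitment]\label{rem-commit}
The demand schedules and the clearing rule are those of~\cite[Section 3.3]{FT}, where $-V^\Gamma$ is the adjoint process. The difference is that~\cite{FT} computes it along the announced strategy, whereas (i) computes it along the continuation that the major agent will actually choose.

For example, let $n=1$, $\pi=\delta_\Gamma$, $\Gamma,\Gamma^0>0$ and $c=0$. Suppose that there are no client flows and that the initial positions are $x^0$ and $x-x^0$. Under commitment the price is $\Lambda\beta+\Gamma\cI^\dagger(\cI\beta-x+x^0)$, and the optimal plan drives $X^0$ to $\Gamma(x+x^0)/(\Gamma^0+2\Gamma)$. This target depends on $x^0$, so she would revise it as soon as she had traded.
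\end{remark}

The gradients of the costs along the profile are
\begin{align*}
\nabla^\Gamma(\beta)&=\vp(\beta)+\Lambda\alpha^\Gamma(\beta)+\cI^\dagger\bigl(\Gamma\xi^\Gamma+\Gamma\cI\alpha^\Gamma(\beta)-c\bigr),\\
\nabla^{\rm maj}(\beta)&=\vp(\beta)+(\Lambda+\Lambda^0)\beta+\wh G^\dagger\beta+\cI^\dagger\bigl(\Gamma^0\xi^{\rm maj}+\Gamma^0\cI\beta-c\bigr).
\end{align*}
By convexity, (i) is equivalent to $\nabla^\Gamma(\beta^\tau)=0$ on $[\tau,\infty)$. Condition (ii) implies $\nabla^{\rm maj}(\beta^\tau)=0$ on $[\tau,\infty)$, and is equivalent to it if $J^0$ is convex. For $\tau=0$ these conditions concern the outcome $\bar\beta=F*b$:
\begin{equation}\label{onpath}
\nabla^\Gamma(\bar\beta)=0\quad(\Gamma\in\cS^n),\qquad\nabla^{\rm maj}(\bar\beta)=0 .
\end{equation}
After subtracting~\eqref{onpath}, the remaining conditions are linear in $e=\mathbf 1_{[0,\tau)}\varepsilon$.

\begin{lemma}\label{lem-local}
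Let $\mathcal Oe=\sum_iP_i^\dagger(Q_i*e)$ be a finite sum with $P_i,Q_i\in\cW_+$, and let $\Phi=\sum_iP_i^*Q_i$. Then $\Phi\in\cW_-$ if and only if $\mathcal Oe=0$ on $[\tau,\infty)$ for every $\tau$ and every $e\in\HH^0$ that vanishes on $[\tau,\infty)$.
\end{lemma}
\begin{proof}
For such $e$, the whole path of $Q_i*e$ is $\mathcal F_\tau$-measurable. For $t>\tau$ the conditional expectations can therefore be dropped, and $(\mathcal Oe)_t=\int_0^\tau k(t-a)e_a\,da$, where $k$ is the density of $\Phi$. This vanishes if $k=0$ on $(0,\infty)$. Conversely, taking $e$ constant on $[0,\tau)$ gives $\int_{t-\tau}^tk(a)da=0$ for all $t>\tau>0$.
\end{proof}

Write $P=(\Lambda+\wh G)F$ and $h^\Gamma=\wh H^\Gamma F$. A deviation $e$ changes the order flow by $F*e$, the price by $P*e$, and the speed of type $\Gamma$ by $\Lambda^{-1}(h^\Gamma-P)*e$. By Lemma~\ref{lem-local} and~\eqref{normal}, the first-order conditions for all $(\beta,\tau)$ amount to~\eqref{onpath} together with
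\begin{align}
h^\Gamma+\Gamma\Lambda^{-1}(h^\Gamma-P)/u&\in\cW_-\qquad(\Gamma\in\cS^n),\label{off-minor}\\
\bigl(I+\wh G+\wh G^*+\Gamma^0/u\bigr)F&\in\cW_- .\label{off-major}
\end{align}

\subsection{Solving the problem for the minor agents}
The population enters through one matrix-valued measure.

\begin{lemma}\label{lem-m}
There is a unique $\cS^n$-valued measure $m$ on $[0,\infty)$ with $|m|:=\operatorname{tr}m\in\cM$ such that
\begin{equation}\label{def-m}
\Bigl(u\int(u\Lambda+\Gamma)^{-1}\pi(d\Gamma)\Bigr)^{-1}=\Lambda+Sm(u),\qquad u>0 .
\end{equation}
\end{lemma}
\begin{proof}
The complex symmetric matrix $\chi(u)=\int(u\Lambda+\Gamma)^{-1}\pi(d\Gamma)$ is holomorphic off $(-\infty,0]$ and positive definite for $u>0$. For $\im u>0$ its imaginary part is negative definite, so it is invertible. There $u\chi(u)=\int(\Lambda+\Gamma/u)^{-1}\pi(d\Gamma)$ has a positive semidefinite imaginary part, so $(u\chi)^{-1}$ has a negative semidefinite one. Finally, $(u\chi)^{-1}\to\Lambda$ as $u\to+\infty$. Apply (A3) to the quadratic forms of $(u\chi)^{-1}$ and polarize.
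\end{proof}

For $P\in\cW_+$, let $\iota(P)$ be the entrywise imaginary part of $P/s$ on $L$. The map $\iota$ is injective. Indeed, if $\iota(P)=0$, then each entry of $P/s$ lies in $\cW_+\cap\cW_-$ and vanishes at infinity. Note also that $\iota(N_zP)=\iota(P)/(z+u)$.

\begin{lemma}\label{lem-minor}
Let $F\in\cU$, $G\in\LL$ and $P=(\Lambda+\wh G)F$. For each $\Gamma$, exactly one $h^\Gamma\in\cW_+$ with $h^\Gamma(\infty)=0$ satisfies~\eqref{off-minor}. It is a bounded Borel function of $\Gamma$. Moreover, the condition $\int h^\Gamma\pi(d\Gamma)=\wh GF$ is equivalent to each of
\begin{align}
\iota(\wh GF)&=Sm(u)\,\iota(F),\label{M0}\\
\wh GF&=\int m(dz)N_zF .\label{M}
\end{align}
\end{lemma}
\begin{proof}
Put $y=\Gamma\Lambda^{-1}(h^\Gamma-P)/s\in\cW_+$. We have $y/(r-s)=T_ry+y(r)/(r-s)$, and the last term is in $\cW_-$. Hence~\eqref{off-minor} means $h^\Gamma+T_ry=0$, which holds if and only if $(r-s)h^\Gamma+y$ is constant. Multiplying by $s$, we can write this as
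\begin{equation}\label{heq}
(u+\Gamma\Lambda^{-1})h^\Gamma=\Gamma\Lambda^{-1}P+sC\quad\text{for some real matrix }C .
\end{equation}
The matrix $\Gamma\Lambda^{-1}$ is similar to $\Lambda^{-1/2}\Gamma\Lambda^{-1/2}$. It has a spectral decomposition $\sum_jz_jE_j$ with $z_j\ge0$ and with projections bounded uniformly in $\Gamma$. Multiplying~\eqref{heq} by $E_j$ and setting $s=\sigma_{z_j}$ determines $E_jC$. So the unique solution is $h^\Gamma=\sum_jz_jE_jN_{z_j}P$. It is Borel in $\Gamma$, and bounded by~\eqref{norms}.

Equation~\eqref{heq} gives $\iota(h^\Gamma)=\iota(P)-u\Lambda(u\Lambda+\Gamma)^{-1}\iota(P)$. On the other hand, $\iota(\wh GF)=\iota(P)-\Lambda\iota(F)$. By the injectivity of $\iota$ and~\eqref{def-m}, the condition $\int h^\Gamma d\pi=\wh GF$ is equivalent to $\iota(P)=(\Lambda+Sm(u))\iota(F)$, which is~\eqref{M0}. The integral in~\eqref{M} converges in $\cW_+$ by~\eqref{norms}, and $\iota$ maps~\eqref{M} to~\eqref{M0}.
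\end{proof}

\subsection{Optimization problem for the major agent}
\begin{lemma}\label{lem-major}
Let $F\in\cU$ and $G\in\LL$. Then~\eqref{off-major} is equivalent to
\begin{equation}\label{W}
F^*\bigl(I+\wh G+\wh G^*+\Gamma^0/u\bigr)F=I\quad\text{on }L .
\end{equation}
In this case $J^0$ is convex, since for every $\beta\in\HH^0$
\begin{equation}\label{convex}
\|\beta\|^2+2\la\beta,G*\beta\ra+\la\cI\beta,\Gamma^0\cI\beta\ra=\|F^{-1}*\beta\|^2\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
The function $F^*$ is invertible in $\cW_-$. So~\eqref{off-major} says that the left side of~\eqref{W} lies in $\cW_-$. Being Hermitian, it then lies in $\cW_+$ as well, and equals its value $I$ at infinity. The converse is immediate. The identity~\eqref{convex} is Plancherel's theorem applied pathwise, and its left side is twice the quadratic part of $J^0$.
\end{proof}

\subsection{Deriving the equation for the equilibrium}
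By~\eqref{norms}, the functions
\[
A=I+\frac{\Gamma^0}u+2Sm(u),\qquad
\cB[F]=\int m(dz)\,F(\sigma_z)\,\frac{s}{\sigma_z(z+u)}
\]
belong to $\cW$. They satisfy $A=A^*\ge I$, $A(\infty)=I$ and $\cB[F](\infty)=0$.

\begin{theorem}\label{th-reduce}
The map that assigns $F=(I+\wh K)^{-1}$ to an equilibrium is a bijection onto the set of solutions $F\in\cU$ of
\begin{equation}\label{Q}
F^*AF-F^*\cB[F]-\cB[F]^*F=I\quad\text{on }L .
\end{equation}
The impact kernel is given by~\eqref{M}.
\end{theorem}
\begin{proof}
{\bf First step} (kernels). Equation~\eqref{M} reads $\wh GF=Sm(u)F-\cB[F]$. When it holds, \eqref{W} and~\eqref{Q} are the same equation. By Lemmas~\ref{lem-minor} and~\ref{lem-major}, an equilibrium therefore gives a solution $F$ of~\eqref{Q}, and $F$ determines $K$, $G$ and all $H^\Gamma$.

Conversely, let $F\in\cU$ solve~\eqref{Q}. Define $G\in\LL$ by~\eqref{M}, and put $\wh H^\Gamma=h^\Gamma F^{-1}$ with $h^\Gamma$ from Lemma~\ref{lem-minor}. Then $G=\int H^\Gamma d\pi$, the conditions~\eqref{off-minor} and~\eqref{off-major} hold, and $J^0$ is convex. It remains to show that exactly one choice of the intercepts satisfies~\eqref{onpath}.

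{\bf Second step} (intercepts). The intercepts correspond one-to-one to the outcomes $(\bar\beta,\bar\vp,(\bar\alpha^\Gamma))$ with integrable $\bar\alpha$ and $\mm(\bar\alpha)+\bar\beta=0$, through
\[
b=\bar\beta+K*\bar\beta,\qquad v^\Gamma=\bar\vp+\Lambda\bar\alpha^\Gamma-H^\Gamma*\bar\beta .
\]
Put $D^\Gamma=(\Lambda+\Gamma\cI^\dagger\cI)^{-1}$ and $d^\Gamma=D^\Gamma\cI^\dagger(\Gamma\xi^\Gamma-c)$. Since $\|\cI\|\le2/r$,
\[
(\Lambda+4\Gamma/r^2)^{-1}\le D^\Gamma\le\Lambda^{-1}.
\]
The process $a=D^\Gamma\cI^\dagger\Gamma\xi^\Gamma$ satisfies $\la a,\Lambda a\ra=\la\cI a,\Gamma(\xi^\Gamma-\cI a)\ra\le\frac14\|\Gamma^{1/2}\xi^\Gamma\|^2$. Hence $d^\Gamma$ is $\pi$-integrable. The operator $D=\int D^\Gamma d\pi$ on $\HH^0$ is self-adjoint and invertible, with $D^{-1}\ge\Lambda$.

The first condition in~\eqref{onpath} says $\bar\alpha^\Gamma=-D^\Gamma\bar\vp-d^\Gamma$. Market clearing then says $\bar\vp=D^{-1}(\bar\beta-\mm(d))$. The second condition becomes
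\[
\bigl(D^{-1}+\Lambda+\Lambda^0+\wh G^\dagger+\Gamma^0\cI^\dagger\cI\bigr)\bar\beta=D^{-1}\mm(d)-\cI^\dagger(\Gamma^0\xi^{\rm maj}-c).
\]
By $D^{-1}\ge\Lambda$, \eqref{normal} and~\eqref{convex}, the quadratic form of the bounded operator on the left is at least $\frac12\|\cdot\|^2$. The Lax--Milgram theorem gives a unique $\bar\beta\in\HH^0$.
\end{proof}

\begin{remark}[on the Markov property]
In every equilibrium, past trades matter only through the current positions. Suppose that two histories give the same positions at $\tau$ for all agents. Let $\Delta$ denote the difference of the two continuations, multiplied by $\mathbf 1_{[\tau,\infty)}$. Pair the minor agents' first-order conditions with $\Delta\alpha^\Gamma$ and integrate. Market clearing and Jensen's inequality give
\[
\la\Delta\vp,\Delta\beta\ra\ge\int\la\Delta\alpha^\Gamma,\Lambda\Delta\alpha^\Gamma\ra\pi(d\Gamma)\ge\la\Delta\beta,\Lambda\Delta\beta\ra .
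\]
Pairing the major agent's condition with $\Delta\beta$ and using~\eqref{convex} now gives $0\ge\frac12\|\Delta\beta\|^2$. Hence $\Delta\beta=0$, and then $\Delta\vp$ and all $\Delta\alpha^\Gamma$ vanish.
\end{remark}

\section{Existence of the equilibrium}
\begin{theorem}\label{th-exist}
Under Assumption (Market), an equilibrium in the sense of Definition~\ref{def-eq} exists for every $n$ and every probability measure $\pi$ on $\cS^n$.
\end{theorem}
\begin{proof}
Let $\cT$ be the solution map of Theorem~\ref{th-frozen}. On the affine Banach space $\{F\in\cW_+:F(\infty)=I\}$, define
\[
\cT_\vartheta(F)=\cT\bigl(I+\vartheta(A-I),\ \vartheta\cB[F]\bigr)\in\cU,\qquad\vartheta\in[0,1].
\]
This map is continuous in $(\vartheta,F)$, and $\cT_0\equiv I$. A fixed point of $\cT_\vartheta$ solves~\eqref{Q} with the data $(\vartheta\Gamma^0,\vartheta m)$. By Theorem~\ref{th-reduce}, it suffices to find a fixed point of $\cT_1$.

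{\bf First step} (compactness). Let $(F_i)$ be uniformly bounded on $\Pi$. By Montel's theorem, a subsequence converges pointwise on $[r,\infty)$. By~\eqref{norms},
\[
\|\cB[F_i]-\cB[F_j]\|\le4\int|F_i(\sigma_z)-F_j(\sigma_z)|\,\sigma_z^{-2}\,|m|(dz),
\]
so $\cB[F_i]$ converges along this subsequence by dominated convergence. Since $\cT$ is continuous, the set $\{\cT_\vartheta(F):\vartheta\in[0,1],\ \sup_\Pi|F|\le M\}$ is relatively compact in $\cW_+$ for each $M$. By the Leray--Schauder theorem (A4), it is thus enough to bound $M:=\sup_\Pi|F|$ uniformly over all fixed points $F=\cT_\vartheta(F)$.

{\bf Second step} (an integral bound). Fix a unit vector $v\in\mathbb C^n$ and put $x(s)=F(s)v/s$. On $L$, the equation gives
\begin{equation}\label{energy}
u|x|^2+\vartheta\,x^*\Gamma^0x+2\vartheta u\int\frac{\re\bigl[x^*\,m(dz)\,(x-x(\sigma_z))\bigr]}{z+u}=1 .
\end{equation}
Divide by $u$ and integrate over $\omega\in\R$. We have $|x(s)|\le M/|s|$ on $\Pi$, and $z+u\ge\max(\sigma_z^2/4,\sigma_z|s|/2)$ on $L$. The double integral is therefore dominated by a multiple of $\sigma_z^{-2}u^{-1}|m|(dz)d\omega$, and Fubini's theorem applies.

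Since $z+u=(\sigma_z-r/2)^2+\omega^2$, the probability measure
\[
\mathsf P_z(d\omega)=\frac{2\sigma_z-r}{2\pi(z+u)}\,d\omega
\]
is the Poisson measure of $\Pi$ at $\sigma_z$. Hence $\int x\,d\mathsf P_z=x(\sigma_z)$. For every $\mu\in\cS^n$, and in particular for $\mu=\frac{dm}{d|m|}(z)$, it follows that
\[
\int\re\bigl[x^*\mu(x-x(\sigma_z))\bigr]d\mathsf P_z=\int\bigl|\mu^{1/2}(x-x(\sigma_z))\bigr|^2d\mathsf P_z\ge0 .
\]
We conclude that $\int|x|^2d\omega\le\int u^{-1}d\omega=2\pi/r$. The density of $\mathsf P_z$ is at most $2/(\pi r)$, so
\begin{equation}\label{xbound}
|x(\sigma_z)|^2\le\int|x|^2d\mathsf P_z\le4/r^2,\qquad z\ge0 .
\end{equation}

{\bf Third step} (a uniform bound). For $\mu\in\cS^n$ and $a,a'\in\mathbb C^n$, we have $2\re[a^*\mu(a-a')]\ge-\frac12a'^*\mu a'$. Thus~\eqref{energy} gives
\[
|F(s)v|^2\le1+\tfrac12\int|x(\sigma_z)|^2|m|(dz),\qquad s\in L .
\]
Choose $z_0$ with $\int_{z>z_0}\sigma_z^{-2}|m|(dz)\le1$. Use~\eqref{xbound} for $z\le z_0$, and $|x(\sigma_z)|\le M/\sigma_z$ for $z>z_0$. The maximum principle yields
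\[
M^2\le1+2r^{-2}|m|([0,z_0])+\tfrac12M^2 .
\]
As $M$ is finite, this is the required bound.
\end{proof}

\section{Uniqueness of the equilibrium}
For a solution $F\in\cU$ of~\eqref{Q}, put $\varphi=sF^{-1}=s(I+\wh K)$. Multiplying~\eqref{Q} by $\varphi^*$ on the left and by $\varphi$ on the right, we obtain on $L$
\begin{equation}\label{circle}
uA=\varphi^*\varphi+B\varphi+\varphi^*B^\top,\qquad
B=B(u):=\int\frac u{z+u}\,m(dz)\,\varphi(\sigma_z)^{-1}.
\end{equation}
Note that $B$ is real.

\subsection{A single security with heterogeneous minor agents}
\begin{theorem}\label{th-unique}
Let $n=1$. Under Assumption (Market), there is exactly one equilibrium in the sense of Definition~\ref{def-eq} for every $\pi$.
\end{theorem}
\begin{proof}
Let $(\varphi,B)$ and $(\wt\varphi,\wt B)$ come from two solutions of~\eqref{Q}. On $[r,\infty)$, the functions $\varphi$ and $\wt\varphi$ are real, nonzero and asymptotic to $s$, hence positive. The ratio $q=\wt\varphi/\varphi$ belongs to $\cU$. Put
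\[
\ell=\max_{s\in[r,\infty]}\max\{q(s),1/q(s)\}.
\]
Then $0\le B\le\ell\wt B$ and $0\le \wt B\le\ell B$. Suppose that $\ell>1$. After exchanging the two solutions if necessary, $q(s_0)=\ell$ for some $s_0\in[r,\infty)$.

We claim that $q$ takes no value in $[\ell,\infty)$ on $L$. At a point where it did, \eqref{circle} would give
\[
q^2|\varphi|^2+2q\wt B\re\varphi=uA=|\varphi|^2+2B\re\varphi .
\]
If $\re\varphi\ge0$, then $q\wt B\ge B$ and $q>1$ make the left side strictly larger than the right side. If $\re\varphi<0$, then $\wt B\le qB$ shows that the left side is at least $q^2(|\varphi|^2+2B\re\varphi)=q^2uA>uA$. Both cases are impossible, and the claim follows.

Since $q(\infty)=1$, the closed curve $q(L\cup\{\infty\})$ avoids the ray $[\ell,\infty)$. It therefore has winding number zero around $\ell$. By the argument principle, $q-\ell$ has no zero in $\Pi$, contrary to $q(s_0)=\ell$. Hence $\ell=1$, and $q\equiv1$ by the identity theorem. Theorems~\ref{th-reduce} and~\ref{th-exist} complete the proof.
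\end{proof}

\subsection{Many securities with homogeneous minor agents}
\begin{theorem}\label{th-homo}
Let $n\ge1$ and $\pi=\delta_\Gamma$, and let Assumption (Market) and~\eqref{normal} be in force. Then there is exactly one equilibrium in the sense of Definition~\ref{def-eq}. Its impact kernel is the constant matrix
\[
G=(\Gamma+\Gamma Y^{-1}\Gamma)\,\Xi^{-1},
\]
where $\Xi$ is the unique solution in $\cS^n_+$ of
\begin{equation}\label{Xi}
\Xi^2=Y+2\Gamma+\Gamma Y^{-1}\Gamma,\qquad Y=\Gamma^0+r\Xi .
\end{equation}
The matrix $G$ is symmetric if and only if $\Gamma\Gamma^0=\Gamma^0\Gamma$.
\end{theorem}
\begin{proof}
{\bf First step} (the form of $\varphi$). Take any equilibrium; one exists by Theorem~\ref{th-exist}. Here $m=\Gamma\delta_0$, so $B=\Gamma k^{-1}$ is constant, where $k=\varphi(r)$. Equation~\eqref{circle} becomes
\[
(\varphi+B^\top)^*(\varphi+B^\top)=u+\Gamma^0+2\Gamma+BB^\top .
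\]
For $\vartheta\in[0,1]$, the matrix $\varphi+\vartheta B^\top$ is invertible on $L$. Indeed, $\varphi v=-\vartheta B^\top v$ and~\eqref{circle} give $u\,v^*Av=(\vartheta^2-2\vartheta)|B^\top v|^2\le0$, so $v=0$. By (A1), $(\varphi+B^\top)/s\in\cU$.

Let $\Xi\ge rI$ be the symmetric solution of $\Xi^2-r\Xi=\Gamma^0+2\Gamma+BB^\top$. Then $(s+\Xi-r)/s\in\cU$ and $(s+\Xi-r)^*(s+\Xi-r)=u+\Xi^2-r\Xi$ on $L$. The uniqueness in (A2) gives
\[
\varphi(s)=s-r+\Xi-B^\top,\qquad k=\Xi-B^\top .
\]
By~\eqref{M}, $\wh G=\Gamma(I-k^{-1}\varphi)/u=B/s$. Thus $G$ is the constant $B$.

From $Bk=\Gamma$ we get $B\Xi=\Gamma+BB^\top$. Therefore
\[
k^\top k=\Xi^2-2\Gamma-BB^\top=\Gamma^0+r\Xi=Y,\qquad BB^\top=\Gamma Y^{-1}\Gamma .
\]
This proves~\eqref{Xi} and the formula for $G$. In particular, $\Xi$ determines $\varphi$.

{\bf Second step} (uniqueness). Let $\Xi,\wt\Xi\in\cS^n_+$ solve~\eqref{Xi}. Let $\ell\ge1$ be the least number with $\ell^{-1}\wt\Xi\le\Xi\le\ell\wt\Xi$. The same two-sided bounds hold for $Y$, for $Y^{-1}$, and hence for $Y+2\Gamma+\Gamma Y^{-1}\Gamma$. Since the square root is operator monotone, $\ell^{-1/2}\wt\Xi\le\Xi\le\ell^{1/2}\wt\Xi$. So $\ell=1$, and the equilibrium is unique by Theorem~\ref{th-reduce}.

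{\bf Third step} (symmetry). If $G$ is symmetric, so is $k=\Xi-G$. Their product $Gk=\Gamma$ is symmetric, so they commute. Then $\Gamma$ commutes with $\Gamma^0=k^2-r(k+G)$. Conversely, suppose that $\Gamma$ and $\Gamma^0$ are diagonal in a common orthonormal basis. The case $n=1$ supplies a diagonal solution of~\eqref{Xi}. It is the only solution, so $G$ is diagonal in this basis.
\end{proof}

\begin{remark}[on asymmetric cross impact]
Under commitment, the linear part of the price in this market is $\Lambda+\Gamma\cI^\dagger\cI$, whose matrix coefficients are symmetric. The asymmetry is thus caused by the lack of commitment. An asymmetric permanent impact admits slow round trips with negative undiscounted impact cost, and is usually excluded for this reason~\cite{HS,SL}. Theorem~\ref{th-homo} shows that equilibrium alone does not justify the exclusion. By~\eqref{convex}, the major agent's problem remains strictly convex once her fees, inventory penalty and discounting are counted.
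\end{remark}

\section{The price impact for a single security}
Let $n=1$, and fix $r$, $\Lambda$, $\Lambda^0$ and $\Gamma^0$. Equation~\eqref{Q} does not involve the client flows or the dividends. Hence each probability measure $\pi$ on $[0,\infty)$ determines one impact kernel $G_\pi$. By Bernstein's theorem, the completely monotone functions in $\LL$ are the functions $\int e^{-\zeta t}g(d\zeta)$ with $g\in\cM$. These are exactly the completely monotone functions integrable near zero. We write $f_1\simeq f_2$ if $f_1/f_2$ tends to a finite positive limit.

\begin{theorem}\label{th-range}
Let $n=1$.
\begin{itemize}
\item[\rm(i)] The map $\pi\mapsto G_\pi$ is a homeomorphism from the probability measures on $[0,\infty)$, with the weak topology, onto the completely monotone functions in $\LL$, with the norm topology.
\item[\rm(ii)] The support of $\pi$ consists of exactly $N$ points, all positive, if and only if
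\[
G_\pi(t)=g_0+\sum_{j=1}^{N-1}g_je^{-\zeta_jt}\quad\text{with all }g_j>0\text{ and }0<\zeta_1<\dots<\zeta_{N-1}.
\]
\item[\rm(iii)] $G_\pi(\infty)>0$ if and only if $\int\Gamma^{-1}\pi(d\Gamma)<\infty$. For $\theta\in(0,1)$, we have $G_\pi(t)\simeq t^{\theta-1}$ as $t\to\infty$ if and only if $\pi([0,\gamma])\simeq\gamma^\theta$ as $\gamma\downarrow0$.
\end{itemize}
\end{theorem}

The proof constructs the inverse map for finitely many types and then passes to the limit.

\subsection{Some stability results}
By Prokhorov's theorem, a sequence $(\mu_i)$ is relatively compact in $\cM$ if and only if
\begin{equation}\label{tight}
\sup_iS\mu_i(s)\to0\quad\text{as }s\to+\infty .
\end{equation}
Consequently, $\mu_i\to\mu$ in $\cM$ if and only if $S\mu_i\to S\mu$ pointwise on a positive half-line. The convergence then holds on all of $\{\re s>0\}$.

The map $\pi\mapsto m$ of Lemma~\ref{lem-m} is given by
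\begin{equation}\label{pim}
\Lambda+Sm(u)=\frac1{u\,S\pi(\Lambda u)} .
\end{equation}
It is a homeomorphism onto $\cM$. Indeed, for $m\in\cM$, the function $1/(u(\Lambda+Sm(u)))$ satisfies the hypotheses of (A3) and is asymptotic to $1/(\Lambda u)$ at infinity. So it equals $S\pi(\Lambda u)$ for a unique probability measure $\pi$. Continuity in both directions follows from the convergence of the transforms.

We call $(m,g,\nu)\in\cM^3$ a \emph{solution triple} if $\wh G=Sg$ and $F=1/(1+S\nu)$ satisfy~\eqref{M0} and~\eqref{W}. Here $F\in\cU$, because $\re S\nu\ge0$ on $\Pi$. With $\varphi=s(1+S\nu)$, the two equations on $L$ are
\begin{equation}\label{triple}
\im\frac{Sg}\varphi=Sm(u)\im\frac1\varphi,\qquad
1+2\re Sg+\frac{\Gamma^0}u=|1+S\nu|^2 .
\end{equation}
In a solution triple, $m$ determines $(g,\nu)$ by Theorem~\ref{th-unique}. Conversely, $g$ determines $\nu$ by the uniqueness in (A2). It then determines $m$, since $\im(1/\varphi)\ne0$ for large $|\omega|$.

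\begin{lemma}\label{lem-closed}
Let $(m_i,g_i,\nu_i)$ be solution triples. If $(m_i)$ or $(g_i)$ converges in $\cM$, then a subsequence of the triples converges to a solution triple.
\end{lemma}
\begin{proof}
Consider first a single triple. Equation~\eqref{M} reads
\[
Sg(s)=\int\frac{1-\varphi(s)/\varphi(\sigma_z)}{z+u}\,m(dz).
\]
The integrand is holomorphic on $\{\re s>0\}$ and locally uniformly $O(1/(1+z))$. So the identity extends to this half-plane. For $s>0$ we rewrite it as
\begin{equation}\label{Gformula}
Sg(s)=\int\frac{Q(s,\sigma_z)}{\sigma_zs+z}\,m(dz),\qquad
Q(s,\sigma)=\frac\sigma{\varphi(\sigma)}\,\frac{\varphi(\sigma)-\varphi(s)}{\sigma-s}.
\end{equation}
On $(0,\infty)$, the function $\varphi(s)=s+\int\frac s{s+\zeta}\nu(d\zeta)$ is positive and concave, with $\varphi'\ge1$. Hence $\sigma/\varphi(\sigma)\le Q\le1$.

Let $m^\circ$ be the image of $m(dz)/\sigma_z$ under $z\mapsto\rho_z$. The map $m\mapsto m^\circ$ is a homeomorphism of $\cM$, because $\sigma_z(1+\rho_z)/(1+z)$ is continuous and lies between two positive constants. From~\eqref{Gformula},
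\begin{equation}\label{sandwich}
\frac{Sm^\circ(s)}{1+S\nu(r)}\le Sg(s)\le Sm^\circ(s),\qquad s>0 .
\end{equation}
The second equation in~\eqref{triple} gives $\re S\nu\le\re(Sg+\Gamma^0/(rs))$ on $L$. By the maximum principle,
\begin{equation}\label{nubound}
S\nu(s)\le Sg(s)+\Gamma^0/(rs),\qquad s\ge r/2 .
\end{equation}
By~\eqref{tight}, \eqref{sandwich} and~\eqref{nubound}, the relative compactness of $(m_i)$ or of $(g_i)$ implies that of all three sequences. The equations~\eqref{triple} pass to the limit pointwise.
\end{proof}

\subsection{Finitely many types}
For $k\ge0$, let $\cM_k$ be the set of measures that consist of exactly $k+1$ atoms, one of them at the origin. Through the masses and the ordered locations, we regard $\cM_k$ as an open convex subset of $\R^{2k+1}$.

\begin{lemma}\label{lem-finite}
There is a bijection $\Psi_k:\cM_k\to\cM_k$ such that, for each $g\in\cM_k$, $(\Psi_k(g),g,\nu)$ is a solution triple for some $\nu$.
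\end{lemma}
\begin{proof}
{\bf First step} (construction of $\nu$). Let $g=\sum_{j=0}^kg_j\delta_{\zeta_j}$ with $0=\zeta_0<\dots<\zeta_k$, and put $\eta_j=\zeta_j(\zeta_j+r)$. Since $(s+\zeta_j)(r-s+\zeta_j)=u+\eta_j$,
\[
1+Sg(s)+Sg(r-s)+\frac{\Gamma^0}u=1+\frac{\Gamma^0}u+\sum_{j=0}^k\frac{(2\zeta_j+r)g_j}{u+\eta_j}.
\]
All residues in $u$ are positive. The zeros are therefore $u=-\kappa_j(\kappa_j+r)$ with $\zeta_0<\kappa_0<\zeta_1<\dots<\zeta_k<\kappa_k$. By this interlacing,
\[
\prod_{j=0}^k\frac{s+\kappa_j}{s+\zeta_j}=1+S\nu(s),\qquad\nu=\sum_{j=0}^k\nu_j\delta_{\zeta_j},\quad\nu_j>0 .
\]
We obtain the identity of rational functions
\[
1+Sg(s)+Sg(r-s)+\Gamma^0/u=(1+S\nu(s))(1+S\nu(r-s)),
\]
which on $L$ is the second equation in~\eqref{triple}. Comparing the residues at $s=-\zeta_j$ for $j\ge1$ gives
\[
g_j=a_j\psi(\zeta_j),\qquad a_j:=\nu_j\zeta_j>0,\qquad\psi(\zeta):=\frac{1+S\nu(r+\zeta)}\zeta .
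\]
The function $\psi$ is positive and decreasing on $(0,\infty)$.

{\bf Second step} (construction of $m$). Put
\[
p(u)=\sum_{j=0}^k\frac{g_j}{u+\eta_j},\qquad d(u)=1+\sum_{j=1}^k\frac{a_j}{u+\eta_j}.
\]
Then $Sg(r-s)-Sg(s)=(2s-r)p(u)$ and $\varphi(s)-\varphi(r-s)=(2s-r)d(u)$. Hence
\[
Z:=Sg(s)+\varphi(s)\,p(u)/d(u)
\]
is invariant under $s\mapsto r-s$. It is thus a real rational function of $u$, and it vanishes at infinity. As $p/d$ is real on $L$, we have $\im(Sg/\varphi)=Z\im(1/\varphi)$ there. We show that $Z=Sm(u)$ with $m\in\cM_k$.

Every $u\in\mathbb C$ comes from some $s\in\Pi$, where $Sg$ and $\varphi$ are regular. So the poles of $Z$ are among those of $p/d$. These can only be $u=0$ and the $k$ zeros of $d$, which are simple and negative and at which $d'<0$. The residue of $Z$ at $0$ is $\varphi(r)g_0/d(0)>0$. At a zero $u=-z$ of $d$, the residue is $\varphi(\sigma_z)p(-z)/d'(-z)$. Using $\sum_{j\ge1}a_j/(\eta_j-z)=-1$, we find
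\[
p(-z)=-\frac{g_0}z-\psi(\rho_z)+\sum_{j=1}^ka_j\,\frac{\psi(\zeta_j)-\psi(\rho_z)}{\eta_j-z}<0 .
\]
Here each term of the sum is negative, because $\eta_j-z$ has the sign of $\zeta_j-\rho_z$. Thus all $k+1$ residues are positive. This defines $m=\Psi_k(g)\in\cM_k$.

{\bf Third step} (bijectivity). The map $\Psi_k$ is continuous, since all the roots above are simple. It is injective, since $m$ determines $g$. By Brouwer's invariance of domain, its image is open in $\cM_k$.

Suppose that $\Psi_k(g_i)\to m\in\cM_k$. By Lemma~\ref{lem-closed}, a subsequence of $(g_i)$ converges to some $g$ in a solution triple $(m,g,\nu)$. The support of $g$ has at most $k$ points in $(0,\infty)$. Multiplying~\eqref{sandwich} by $s$ and letting $s\downarrow0$ shows that $g(\{0\})>0$. Hence $g\in\cM_{k'}$ for some $k'\le k$. Since $g$ determines $m$, we have $m=\Psi_{k'}(g)\in\cM_{k'}$, which forces $k'=k$. The image of $\Psi_k$ is therefore also closed, and $\cM_k$ is connected.
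\end{proof}

\subsection{General populations}
\begin{proof}[Proof of Theorem~\ref{th-range}]
(i) The union of the sets $\cM_k$ is dense in $\cM$. By Lemmas~\ref{lem-closed} and~\ref{lem-finite}, every $m\in\cM$ belongs to a solution triple, and so does every $g\in\cM$. Each of $m$ and $g$ determines the other, so $m\mapsto g$ is a bijection of $\cM$. By Lemma~\ref{lem-closed}, it is continuous in both directions. By Theorems~\ref{th-reduce} and~\ref{th-unique}, $G_\pi(t)=\int e^{-\zeta t}g(d\zeta)$.

If $g_i\to g$ in $\cM$, the kernels converge pointwise and their norms $Sg_i(r/2)$ converge. They converge in $\LL$ by Scheff\'e's lemma. Conversely, convergence in $\LL$ gives $Sg_i\to Sg$ on $[r/2,\infty)$. Composing with the homeomorphism $\pi\mapsto m$ proves (i).

(ii) If $\pi$ consists of $N$ atoms at positive points, then $uS\pi(\Lambda u)$ has exactly $N$ zeros: the origin and one between each two consecutive poles. By~\eqref{pim}, $m\in\cM_{N-1}$. Conversely, if $m\in\cM_{N-1}$, then $u(\Lambda+Sm(u))$ has exactly $N$ zeros, all negative. So $\pi$ consists of $N$ atoms at positive points. Now apply Lemma~\ref{lem-finite}.

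(iii) Compare~\eqref{Gformula} with $Sm(rs)=\int m(dz)/(rs+z)$. For each $\delta>0$, the parts of both integrals over $z>\delta$ stay bounded as $s\downarrow0$. The ratio of the integrands lies between $Q(s,\sigma_z)r/\sigma_z$ and $Q(s,\sigma_z)$. As $(s,z)\to(0,0)$, it tends to
\[
q_0=1-\varphi(0+)/\varphi(r)>0 .
\]
Therefore either $Sg(s)$ and $Sm(rs)$ both stay bounded as $s\downarrow0$, or both diverge and their ratio tends to $q_0$. In either case, by~\eqref{pim},
\[
G_\pi(\infty)=\lim_{s\downarrow0}sSg(s)=\frac{q_0}r\,m(\{0\})=\frac{q_0}r\Bigl(\int\Gamma^{-1}\pi(d\Gamma)\Bigr)^{-1}.
\]
Finally, (A5), \eqref{pim} and the above comparison give, with $\gamma,s\downarrow0$ and $t\to\infty$,
\begin{align*}
\pi([0,\gamma])\simeq\gamma^\theta
&\iff\int e^{-t\Gamma}\pi(d\Gamma)\simeq t^{-\theta}
\iff S\pi(s)\simeq s^{\theta-1}\\
&\iff Sm(s)\simeq s^{-\theta}
\iff Sg(s)\simeq s^{-\theta}
\iff G_\pi(t)\simeq t^{\theta-1}.\qedhere
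\end{align*}
\end{proof}

\begin{remark}[on the large population limit and on identification]
If the empirical distributions of risk aversion in a sequence of finite markets converge weakly, then by (i) the impact operators $\beta\mapsto G*\beta$ converge in operator norm. In the other direction, given the discount rate, the fees and $\Gamma^0$, the kernel identifies the population. One obtains $\nu$ from the second equation in~\eqref{triple}, then $m$ from the first, and $\pi$ from~\eqref{pim}. In particular, each pure power $t^{-a}$ with $0<a<1$ is the impact kernel of exactly one population.
\end{remark}

\appendix
\section{A quadratic boundary value problem}
We first state the classical results used in the paper.

\begin{itemize}
\item[(A1)] (Paley--Wiener; \cite[Chapter 2, Theorem 4.1]{GLS}.) If $F\in\cU$, then $F^{-1}\in\cU$. We also use the following consequence of the argument principle. Let $(P_\vartheta)_{\vartheta\in[0,1]}$ be a continuous path in $\cW_+$ with $P_\vartheta(\infty)=I$ and $\det P_\vartheta\ne0$ on $L$. If $P_0\in\cU$, then $P_1\in\cU$.
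\item[(A2)] (Gohberg \& Krein~\cite[Section 8]{GK}.) Let $\Phi\in\cW$ satisfy $\Phi(\infty)=I$ and $\Phi+\Phi^*>0$ on $L$. Then $\Phi=U_1^*U_2$ for a unique pair $U_1,U_2\in\cU$. The theorem is stated there for complex densities; for real data the factors are real by uniqueness.
\item[(A3)] (\cite[Corollary 7.4]{SSV}.) Let $f$ be holomorphic off $(-\infty,0]$ and nonnegative on $(0,\infty)$, with $\im f\le0$ on the upper half-plane. Then $f=f(+\infty)+S\mu$ for a unique $\mu\in\cM$.
\item[(A4)] (Leray--Schauder; \cite[Theorem 11.6]{GT}.) Let $E$ be a Banach space, and let $\cT:[0,1]\times E\to E$ be continuous and map bounded sets to relatively compact sets. If $\cT_0$ is constant and the fixed points of all $\cT_\vartheta$ form a bounded set, then $\cT_1$ has a fixed point.
\item[(A5)] (Karamata; \cite[Section XIII.5]{Fe}.) Let $0<\theta<1$. A finite measure $\mu$ on $[0,\infty)$ satisfies $\mu([0,x])\simeq x^\theta$ at zero if and only if its Laplace transform is $\simeq t^{-\theta}$ at infinity. A nonnegative decreasing function $k$, integrable near zero, satisfies $k(t)\simeq t^{-\theta}$ at infinity if and only if $\wh k(s)\simeq s^{\theta-1}$ at zero.
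\end{itemize}

The factor $U_2$ in (A2) depends continuously on $\Phi$. To see this, let $[\,\cdot\,]_+$ retain only the part of the density on $t>0$. Then $w=U_2^{-1}-I$ solves $[\Phi w]_+=-[\Phi]_+$. On $\{w\in\cW_+:w(\infty)=0\}$, the operator $w\mapsto[\Phi w]_+$ depends continuously on $\Phi$ and has the bounded inverse $w\mapsto U_2^{-1}[(U_1^*)^{-1}w]_+$.

\begin{theorem}\label{th-frozen}
Consider the pairs $(A,B)$ of $n\times n$ functions in $\cW$ with $A=A^*\ge I$, $A(\infty)=I$ and $B(\infty)=0$. There is a continuous map $\cT$ from this set to $\cU$, with $\cT(I,0)=I$, such that $F=\cT(A,B)$ satisfies
\[
F^*AF-F^*B-B^*F=I\quad\text{on }L .
\]
\end{theorem}
\begin{proof}
Put
\[
\Phi=\begin{pmatrix}A&-B\\-B^*&-I\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}I&0\\0&-I\end{pmatrix}.
\]
The function $\Sigma\Phi$ equals the identity at infinity, and its Hermitian part is $\operatorname{diag}(A,I)>0$. By (A2) in dimension $2n$, $\Sigma\Phi=U_1^*U_2$. Since $\Phi=\Phi^*$, we also have $\Sigma\Phi=(\Sigma U_2\Sigma)^*(\Sigma U_1\Sigma)$. Uniqueness gives $U_1=\Sigma U_2\Sigma$, and hence $\Phi=U_2^*\Sigma U_2$. Define $P,Q\in\cW_+$ by
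\[
\begin{pmatrix}P\\Q\end{pmatrix}=U_2^{-1}\begin{pmatrix}I\\I\end{pmatrix}.
\]
They depend continuously on $(A,B)$, equal $I$ at infinity, and satisfy
\begin{equation}\label{neutral}
P^*AP-P^*BQ-Q^*B^*P-Q^*Q=0\quad\text{on }L .
\end{equation}
At a point of $L$, \eqref{neutral} shows that $Pv=0$ if and only if $Qv=0$. Both together force $v=0$, because $U_2$ is invertible. So $P$ and $Q$ are invertible on $L$.

The same holds along the path $(I+\vartheta(A-I),\vartheta B)$, $\vartheta\in[0,1]$, which starts from $P=Q=I$. By (A1), $P,Q\in\cU$. Set $\cT(A,B)=PQ^{-1}$. Multiplying~\eqref{neutral} by $(Q^*)^{-1}$ on the left and by $Q^{-1}$ on the right gives the equation.
\end{proof}

\end{document}
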